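# Exponential or Logarithmic: The Two Rates of Convex Surrogates under the Cluster Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Bayes classes are separated, support vector machines can converge exponentially fast even if the conditional probabilities are irregular. For smooth losses, exponential rates are known only under additional regularity. Is this an artifact of the proofs? Which losses can do without regularity, and how slow are the others? We answer these questions for calibrated convex surrogates with argmax decoding, any finite output space, and Matérn kernels of order greater than one. Exactly two worst-case rates occur. If the surrogate has a minimizer that depends on the label distribution only through the Bayes prediction, separation alone gives exponential convergence. For every other surrogate, the best rate obtainable by tuning the regularization, short of near-interpolation, is of exact order $1/\log n$. This holds even with a hard low-noise condition and a density bounded above and below. The logarithmic case contains least squares, softmax regression, every differentiable loss, and some polyhedral ones. Among binary margin losses, only those that are hinge losses between their two margins escape it.

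## 1 INTRODUCTION

A classifier is judged by its mistakes, but it is trained with a different, convex, loss. We ask how much the choice of that loss matters on the easiest nonparametric problems, those whose classes are separated.

Let $\mathcal Y$ be a finite set of labels, $\mathcal Z$ a finite set of at least two predictions, and $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ a loss. For $p$ in the simplex $\Delta$ over $\mathcal Y$, put
$$\ell_p(z)=\sum_yp_y\ell(z,y),\qquad r_p(z)=\ell_p(z)-\min_{z'}\ell_p(z').$$
The *Bayes cell* of $z$ is the polytope $\Delta_z=\{p:r_p(z)=0\}$. We assume that each $z$ is the only optimal prediction for some $p$. We observe $n$ independent samples $(X_i,Y_i)$ from a distribution $\rho$ on $\mathbb R^d\times\mathcal Y$, with marginal $\rho_X$ and conditional label law $p(x)$.

### 1.1 Surrogate Methods

A surrogate method consists of a loss $L:\mathbb R^k\times\mathcal Y\to[0,\infty)$ and a measurable decoder $\psi:\mathbb R^k\to\mathcal Z$. We write $L_p=\sum_yp_yL(\cdot,y)$. The excess risk of a score $g:\mathbb R^d\to\mathbb R^k$ is
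$$\mathcal E(g)=\mathbb E\big[r_{p(X)}(\psi(g(X)))\big].$$
We study the kernel estimator
$$g_\lambda=\operatorname*{arg\,min}_{g\in H^s(\mathbb R^d;\mathbb R^k)}\ \frac1n\sum_{i=1}^nL(g(X_i),Y_i)+\lambda\|g\|^2,\qquad \|g\|^2=\int(1+|\xi|^2)^s|\hat g(\xi)|^2\,d\xi.\tag{1}$$
Throughout, $s>\max(1,d/2)$. The reproducing kernel is the Matérn kernel. For $d\ge2$, this includes the exponential kernel, which has $s=(d+1)/2$. Any other fixed bandwidth reduces to (1) by dilating the inputs.

Surrogates are usually compared through calibration inequalities (Zhang, 2004; Bartlett et al., 2006). These are linear for polyhedral losses, and at best of square-root type for smooth, locally strongly convex ones (Frongillo and Waggoner, 2021). Cao et al. (2025) and Mohri and Zhong (2026) have since built smooth losses with linear inequalities. This suggests that the hinge loss can be smoothed at no statistical cost.

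### 1.2 Exponential Convergence Rates

Under a hard low-noise condition, the excess risk can decay exponentially (Koltchinskii and Beznosova, 2005; Audibert and Tsybakov, 2007). Such rates are known for stochastic gradient descent (Pillaud-Vivien et al., 2018; Nitanda and Suzuki, 2019), structured prediction (Cabannes et al., 2021), and smooth multiclass losses (Vigogna et al., 2022). These results assume that $p(x)$ is regular, or assume directly that a regularized population solution behaves well.

Cabannes and Vigogna (2023) proved exponential rates for the hinge loss with no regularity of $p(x)$. Their theorem applies when the classes are separated and weak low-noise and minimal mass conditions hold. They also exhibit an experiment in which Gibbs oscillations give least squares the wrong sign at selected hyperparameters, and they propose polyhedral losses as the route to general discrete outputs. It remained open whether better tuning removes these errors, and which property of the hinge loss is responsible for its behavior.

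### 1.3 Contribution

We identify this property and determine the cost of not having it. Call a surrogate *hinge-like* if it has a common minimizer on each Bayes cell. On separated problems, hinge-like losses converge exponentially, and all other losses have worst-case rate $\Theta(1/\log n)$ (Theorem 1). Neither polyhedrality nor a linear calibration inequality is sufficient for exponential convergence.

**Outline.** The exponential bound extends the mechanism of Cabannes and Vigogna (2023). The main work lies in the two logarithmic bounds. The estimator $g_\lambda$ resolves details of size $h\approx\lambda^{1/(2s)}$. If its target varies inside a Bayes cell, a periodic noise pattern of period $h$ makes it overshoot into a wrong class. Only $O(\log n)$ dyadic scales are available, so a single distribution can devote mass of order $1/\log n$ to each. Conversely, we show that the excess risk is controlled by the value $\lambda\|g_\lambda\|^2$ of the penalty. These values are summable over dyadic $\lambda$, so one of them is $O(1/\log n)$.

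## 2 THE TWO RATES OF CONVEX SURROGATES

This section builds up to the main theorem through three propositions. Proofs are in Appendix A.

### 2.1 Hinge-like Losses

**Assumption 1 (Calibrated convex surrogate).** Each $L(\cdot,y)$ is convex, and $\sum_yL(u,y)\to\infty$ as $|u|\to\infty$. Whenever $r_p(z)>0$, we have $\inf\{L_p(u):\psi(u)=z\}>\inf L_p$.

**Assumption 2 (Argmax decoding).** There are vectors $(a_z)_{z\in\mathcal Z}$, whose differences span $\mathbb R^k$, such that $\psi(u)\in\arg\max_z a_z\cdot u$.

This covers the sign, simplex coding, and the argmax of scores that sum to zero. The scores decoded as $z$ lie in the closed cone $D_z=\{u:a_z\cdot u=\max_{z'}a_{z'}\cdot u\}$. The spanning condition gives
$$D_z\cap(-D_z)=\{0\},\qquad \bigcap_zD_z=\{0\}.\tag{2}$$

**Definition 1 (Hinge-like loss).** The loss $L$ is *hinge-like* if, for every $z$, there is a score $u_z$ that minimizes $L_p$ for all $p\in\Delta_z$.

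**Assumption 3 (Cluster assumption).** There are disjoint compact sets $(\mathcal X_z)_{z\in\mathcal Z}$, whose union has full $\rho_X$-measure, such that $p(x)\in\Delta_z$ for almost every $x\in\mathcal X_z$.

Our lower bound holds on a much smaller class, where the only remaining difficulty is that $p(x)$ need not be continuous.

**Definition 2 (Well-behaved problems).** The class $\mathcal P_B$ consists of the distributions with the following properties.

- The support of $\rho_X$ is a union of at most $B$ compact convex *pieces* in $[-B,B]^d$. Each contains a ball of radius $1/B$, and their mutual distances are at least $1/B$.
- On its support, $\rho_X$ has a density in $[1/B,B]$, and $p_y(x)\ge1/B$ for all $y$.
- Each piece has a prediction $z$ such that $r_{p(x)}(z')\ge1/B$ for all $z'\ne z$ and all $x$ in the piece.

For hinge-like losses, calibration survives small perturbations of the score.

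**Lemma 1 (Stable calibration).** Let $L$ be hinge-like and satisfy Assumption 1. For every $M$ there are $c,\delta>0$ such that, whenever $p\in\Delta$, $|u|\le M$ and $|u'-u|\le\delta$,
$$L_p(u')-\min L_p\ge c\,r_p(\psi(u)).$$

**Proposition 1 (Exponential rates).** Let $L$ be hinge-like. Under Assumptions 1 and 3, for every sufficiently small $\lambda>0$ there are $c,C>0$ such that
$$\mathbb P(\mathcal E(g_\lambda)>0)\le Ce^{-cn}.$$
The range of $\lambda$ and the constants can be chosen uniformly over $\mathcal P_B$.

### 2.2 A Gibbs Phenomenon at Every Scale

We now turn to the other losses. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $A$ multiply the $m$-th Fourier coefficient of a function on $\mathbb T$ by $|2\pi m|^{2s}$.

**Lemma 2 (Overshooting pattern).** Under Assumptions 1 and 2, suppose that $L$ is not hinge-like. There are a prediction $z_*$, two laws $p_\pm$ of full support for which $z_*$ is the only optimal prediction, and constants $M,\beta>0$ with the following property.

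For every $T>0$ there are $\kappa_0\in(0,1]$ and a smooth positive probability density $\mu$ on $\mathbb T\times\mathcal Y$. Its label marginal is $(p_++p_-)/2$, and its conditional label laws lie in the segment $[p_-,p_+]$. For each $\kappa\in[4^{-s}\kappa_0,\kappa_0]$, there are $\mathbb R^k$-valued functions $f(\theta)$, $\sigma(\theta,y)$ and a function $e(\theta,y)\ge0$ such that:

1. $L(u,y)\ge L(f(\theta),y)+\sigma(\theta,y)\cdot(u-f(\theta))-e(\theta,y)$ for all $u,\theta,y$;
2. $\sum_y\mu(\cdot,y)\sigma(\cdot,y)=-2\kappa Af$, $\ \int e\,d\mu\le\kappa$, and $\int|f|\,d\mu\le M$;
3. $\operatorname{dist}(f(\theta),D_{z_*})\ge T$ on an interval of length $\beta$.

The functions $f,\sigma$ are smooth and $e$ is Lipschitz, with bounds independent of $\kappa$.

The first two items say that $f$ nearly solves the periodic regularized problem. The third says that $f$ is badly wrong on a fixed fraction of the period, although $z_*$ is optimal everywhere. It is essential that $M$ and $\beta$ do not depend on $T$.

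We place a copy of this pattern at every dyadic scale. The resulting bound also allows some tuning of the bandwidth. For $b\ge1$, let $g_{\lambda,b}$ be the estimator (1) with the norm
$$\|g\|_b^2=\int(b^2+|\xi|^2)^s|\hat g(\xi)|^2\,d\xi,$$
which corresponds to bandwidth $1/b$. Set
$$\lambda_n=(\log n)^{30s}\,n^{-2s/d}.$$
Up to logarithms, $\lambda_n$ is the value at which the estimator resolves individual samples.

**Proposition 2 (Errors along the regularization path).** Under Assumptions 1 and 2, suppose that $L$ is not hinge-like. There are constants $B_0,n_0,c,\lambda_0>0$ and an integer $j_0\ge4$ with the following property. For every sequence $(v_j)_{j\ge j_0}$ with $v_j\ge j^{-2}$ and $\sum_jv_j\le1$, there is $\rho\in\mathcal P_{B_0}$ such that, for $n\ge n_0$, with probability at least $1-1/n$:

- **(a)** $\mathcal E(g_{\lambda,b})\ge c\,v_{j(\lambda)}$ for all $\lambda\ge\lambda_n$ and $b\ge1$ with $\lambda b^{2s}\le\lambda_0$. Here $j(\lambda)=j_0+\lfloor\log_{4^s}(\lambda_0/\lambda)\rfloor$, and $j(\lambda)\le\log_2n$.
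- **(b)** $\mathcal E(g_\lambda)\ge c$ for all $\lambda\ge\lambda_0$.

### 2.3 Trade-off between Scales

The masses $v_j$ above must be summable. The next result shows that every distribution in $\mathcal P_B$ faces the same constraint.

**Proposition 3 (The penalty controls the risk).** Under Assumption 1, fix $B$. For large $n$ and every $\rho\in\mathcal P_B$, with probability at least $1-1/n$,
$$\mathcal E(g_\lambda)\le C\big(\lambda\|g_\lambda\|^2+\lambda^{1/(2s)}\big)\qquad\text{for all }\lambda\in[1/n,1].\tag{3}$$
Consequently, if $\hat\lambda$ minimizes $\lambda\|g_\lambda\|^2$ over the powers of two in $[n^{-1},n^{-1/2}]$, then
$$\sup_{\rho\in\mathcal P_B}\mathbb E\,\mathcal E(g_{\hat\lambda})\le \frac{C}{\log n}.$$

This rule uses neither validation data nor knowledge of $B$.

To state the main result, define the best worst-case risk of the surrogate by
$$\mathfrak R_n(B)=\inf_{\hat\lambda}\ \sup_{\rho\in\mathcal P_B}\mathbb E\,\mathcal E(g_{\hat\lambda}),$$
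where the infimum runs over all data-dependent choices $\hat\lambda\ge\lambda_n$.

**Theorem 1 (Exponential or logarithmic).** Under Assumptions 1 and 2, for every sufficiently large $B$ there are $c,C>0$ such that, for all large $n$,
$$\begin{aligned}&\mathfrak R_n(B)\le e^{-cn}&&\text{if $L$ is hinge-like},\\[2pt] \frac{c}{\log n}\le\ &\mathfrak R_n(B)\le\frac{C}{\log n}&&\text{otherwise.}\end{aligned}$$

The separation also appears on a single distribution that does not change with $n$.

**Corollary 1.** Under Assumptions 1 and 2, the following are equivalent.

1. The loss $L$ is hinge-like.
2. For every $\rho$ satisfying Assumption 3, there is $\lambda>0$ such that $\mathbb E\,\mathcal E(g_\lambda)$ decays exponentially.
3. For every $\rho\in\bigcup_B\mathcal P_B$, there is $\lambda>0$ such that $\mathbb E\,\mathcal E(g_\lambda)\to0$.

If these fail, there is one $\rho\in\mathcal P_{B_0}$ for which, with probability tending to one,
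$$\inf_{\lambda\ge\lambda_n}\mathcal E(g_\lambda)\ge\frac{c}{\log n\,(\log\log n)^2}.$$

### 2.4 Relaxing Assumptions

Proposition 1 allows any calibrated decoder. Finocchiaro et al. (2019) show that every discrete loss is embedded by a polyhedral surrogate with a calibrated decoder, and a surrogate that embeds $\ell$ is hinge-like. The proof of Proposition 1 does not use the growth condition in Assumption 1. Every discrete prediction problem therefore has a surrogate with exponential rates under the cluster assumption alone.

The lower bound needs some condition like Assumption 2. The loss $(1-yu_1)_++(u_2-y)^2$, decoded by $\operatorname{sign}u_1$, is not hinge-like, yet its classifier is the usual SVM. The spanning condition excludes such unused coordinates.

### 2.5 Prior Assumptions

Proposition 1 needs neither the low-noise condition nor the minimal mass condition of Cabannes and Vigogna (2023). Proposition 2 proves that the failure they observed for least squares can persist along the regularization path. It also shows that the regularity hypotheses used for smooth losses cannot simply be dropped, such as the uniform convergence of population solutions assumed by Vigogna et al. (2022).

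Long and Servedio (2010) and Ben-David et al. (2012) give negative results for convex surrogates over linear predictors. There, the model is too small to approach the optimal surrogate risk. Here the kernel is universal, the regularization may be chosen by an oracle, and the outcome depends on the loss.

## 3 EXAMPLES

Definition 1 is easy to check. A margin loss $L(u,y)=\varphi(yu)$ with $\varphi\ge0$ convex is calibrated for binary classification exactly when $\varphi'(0)$ exists and is negative (Bartlett et al., 2006). It then satisfies Assumptions 1 and 2.

**Proposition 4 (Recognizing hinge-like losses).** Under Assumption 1, no differentiable loss is hinge-like. A calibrated convex margin loss is hinge-like if and only if, for some $a>0$, $\varphi$ is affine on $[-a,a]$ and attains its minimum at $a$.

| Surrogate | Rate in Theorem 1 |
|---|---|
| Hinge loss; absolute loss | exponential |
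| Multiclass SVM of Lee et al. (2004) | exponential |
| Square, squared hinge, logistic and exponential losses | $1/\log n$ |
| Softmax cross-entropy | $1/\log n$ |
| Differentiable smoothings of the hinge, including the binary losses of Mohri and Zhong (2026) | $1/\log n$ |
| The polyhedral loss $\varphi(u)=(1-u)_++(2-u)_+$ | $1/\log n$ |

For the multiclass entries, scores lie in the hyperplane $\sum_yu_y=0$. The penalized softmax estimator lies there automatically. The loss of Lee et al. is $\sum_{y'\ne y}(1+u_{y'})_+$, which is calibrated (Tewari and Bartlett, 2007). It satisfies $L_p(u)\ge|\mathcal Y|(1-\max_yp_y)$. For $p\in\Delta_z$, equality holds at the score with $z$-th coordinate $|\mathcal Y|-1$ and all other coordinates $-1$.

## 4 LIMITATIONS

**Can Other Tunings Help?** The lower bound covers every fixed $\lambda>0$ and every data-dependent $\lambda\ge\lambda_n$. It does not cover near-interpolation. It covers varying bandwidths when $\lambda b^{2s}$ is small, which is necessary for the penalty of a fixed nonzero function to vanish. With both a small bandwidth and heavy shrinkage, a differentiable margin loss behaves like a Parzen window rule, and we do not expect the bound to hold there. Gaussian kernels are not treated.

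**How Typical Is the Worst Case?** Our hard distributions have noise that varies at all scales. The constant $B_0$ depends on the loss, and no dependence on the dimension is tracked. The theorem compares guarantees, and does not predict that the hinge loss wins on a given dataset. The logarithmic upper bound also uses the lower bound on label probabilities in Definition 2.

## 5 CONCLUSIONS

Under the cluster assumption, one property determines the worst-case rate of a convex surrogate: whether its target can stay constant when the noise changes and the best decision does not. If it can, separation gives exponential convergence. If it cannot, the estimator follows the noise and overshoots, and tuning the regularization reduces the damage only to order $1/\log n$.

The overshoot comes from the Sobolev penalty. It would be interesting to know whether the penalties induced by weight decay in neural networks separate losses in the same way.

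## A PROOFS

We write $\rho[F]$ and $\rho_n[F]$ for the population and empirical means of $F(x,y)$, and $L(g)$ for the function $L(g(x),y)$. Put $L_0=\max_yL(0,y)$ and $\operatorname{osc}_Qg=\sup_{x,x'\in Q}|g(x)-g(x')|$. Comparing with the zero function gives
$$\rho_n[L(g_{\lambda,b})]+\lambda\|g_{\lambda,b}\|_b^2\le L_0.\tag{4}$$
We have $\|g\|\le\|g\|_b$. Since $s>d/2$, bounded subsets of $H^s$ are uniformly bounded and uniformly equicontinuous.

### A.1 Auxiliary Lemmas

**Lemma 3 (Coercivity).** For all vectors $u$ and $(u_y)_{y\in\mathcal Y}$,
$$|u|\le C\Big(1+\sum_yL(u_y,y)+\max_y|u_y-u|\Big).$$

*Proof.* Let $F=\sum_yL(\cdot,y)$, and choose $R$ such that $F\ge F(0)+1$ on the sphere of radius $R$. For $u\ne0$, put $u'=Ru/|u|$ and take $\sigma_y\in\partial L(u',y)$. These subgradients are bounded uniformly in $u$. Convexity gives $\sum_y\sigma_y\cdot u'\ge F(u')-F(0)\ge1$. Hence
$$\sum_yL(u_y,y)\ge\sum_y\sigma_y\cdot(u_y-u')\ge|u|/R-C-C\max_y|u_y-u|.\qquad\square$$

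**Lemma 4 (Local optimality).** Let $g=g_{\lambda,b}$. For $0\le w\in C_c^\infty(\mathbb R^d)$ and smooth $f:\mathbb R^d\to\mathbb R^k$,
$$\rho_n[w(L(g)-L(f))]+2\lambda\langle g,w(g-f)\rangle_b\le0.$$

*Proof.* Put $g_t=g+tw(f-g)$. For small $t>0$, convexity gives $L(g_t)\le L(g)+tw(L(f)-L(g))$. Compare the objectives at $g$ and $g_t$, divide by $t$, and let $t\to0$. $\square$

Let $\Pi$ be the space of polynomials of degree at most $\lceil s\rceil-1$. Given a cube $Q$, rescale $u|_Q$ to the unit cube, and let $\omega_Q(u)$ be its distance to $\Pi$ in $H^s((0,1)^d)$. By Sobolev embedding, the closest polynomial $\pi$, scaled back to $Q$, satisfies $\sup_Q|u-\pi|\le C\omega_Q(u)$.

The Bramble–Hilbert lemma bounds this distance by a constant times the $H^s$ seminorm, for both integer and fractional $s$ (Dupont and Scott, 1980). Scaling and summing over cubes of side $t$ with bounded overlap gives
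$$\sum_Qt^d\,\omega_Q(u)^2\le Ct^{2s}\|u\|^2.\tag{5}$$
The next lemma is a sampling inequality in the style of Narcowich et al. (2005).

**Lemma 5 (Sampling).** Let a cube $\Omega$ be partitioned into $N^d$ cubes $Q$ of side $t$, and let $u\in H^s$.

**(a)** For every integer $1\le R\le N$,
$$\sum_Qt^d\operatorname{osc}_Qu\le CR^{-1}\|u\|_{L^1(\Omega)}+C|\Omega|^{1/2}(Rt)^s\|u\|.$$

**(b)** If $N\ge R_0$, then for any points $x_{Q,y}\in Q$ and vectors $f_{Q,y}$,
$$\|u\|_{L^1(\Omega)}\le C\Big(|\Omega|+|\Omega|^{1/2}t^s\|u\|+t^d\sum_{Q,y}\big[L(u(x_{Q,y})+f_{Q,y},y)+|f_{Q,y}|\big]\Big).$$

The constants $C,R_0$ depend only on $L,s,d$.

*Proof.* Cover $\Omega$ by cubic blocks $S\subset\Omega$ of $R^d$ small cubes each, with overlap at most $2^d$. By equivalence of norms on $\Pi$, we have $\operatorname{osc}_Q\pi\le CR^{-1}|S|^{-1}\int_S|\pi|$ for $Q\subset S$ and $\pi\in\Pi$. Taking the closest polynomial on $S$ gives
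$$\sum_{Q\subset S}t^d\operatorname{osc}_Qu\le CR^{-1}\|u\|_{L^1(S)}+C|S|\,\omega_S(u).$$
Sum over $S$, and use Cauchy–Schwarz and (5), to obtain (a).

For (b), apply Lemma 3 to $u(x)$, $x\in Q$, with $u_y=u(x_{Q,y})+f_{Q,y}$. Integrate over $\Omega$. Then apply (a) with a fixed $R=R_0$ large enough to absorb its first term into the left-hand side. $\square$

Fix a smooth $\zeta_0$ with $0\le\zeta_0\le1$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $\zeta_S$ be its rescaling to a cube $S$. For a function $f$ on $\mathbb T$, write $f_h(x)=f(x_1/h)$.

**Lemma 6 (Cutoffs).** Let $\zeta=\zeta_S$ for a cube of side $l\le1$, let $h\le1/b$, and let $f$ be smooth on $\mathbb T$. For all $g,u\in H^s$,
$$\|\zeta g\|_b\le Cl^{-2s}\|g\|_b,\qquad\|\zeta f_h\|_b\le Cl^{-2s}h^{-s},\tag{6}$$
$$|\langle g,\zeta u\rangle_b-\langle\zeta g,u\rangle_b|\le Cl^{-2s}h^{1/2}\|g\|_b\big(\|u\|_b+h^{-s}\|u\|_{L^1}\big),\tag{7}$$
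$$\Big|\langle\zeta f_h,u\rangle_b-h^{-2s}\!\int\zeta\,(Af)_h\cdot u\Big|\le Ch^{1-s}\big(b\,l^{d/2}+l^{-2s}\big)\|u\|_b.\tag{8}$$
The constants depend only on $s,d,\zeta_0$ and on bounds for finitely many derivatives of $f$.

*Proof.* Put $\Lambda(\xi)=(b^2+|\xi|^2)^{1/2}$. This function is $1$-Lipschitz and at least one, so $\Lambda(\xi)\le\Lambda(\xi')(1+|\xi-\xi'|)$. Also, $(1+|\xi|)^{2s}\hat\zeta$ has $L^1$ and $L^2$ norms at most $Cl^{-2s}$. Young's convolution inequality gives the first bound in (6).

The mean value theorem and $s\ge1$ give
$$|\Lambda(\xi)^{2s}-\Lambda(\xi')^{2s}|\le2s(1+|\xi-\xi'|)^{2s}\Lambda(\xi)^s\Lambda(\xi')^{s-1}.$$
By Young's inequality, the left side of (7) is therefore at most $Cl^{-2s}\|g\|_b\|\Lambda^{s-1}\hat u\|_{L^2}$. Splitting frequencies at $\Lambda=h^{-1/2}$,
$$\|\Lambda^{s-1}\hat u\|_{L^2}\le h^{1/2}\|u\|_b+Ch^{-(s-1)/2-d/4}\|u\|_{L^1}.$$
Since $d/2<s$, this proves (7).

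The Fourier transform of $\zeta f_h$ is $\sum_m\hat f_m\hat\zeta(\xi-\xi_m)$, where $\xi_m=(2\pi m/h,0,\dots,0)$. Put $W=b+|\xi_m|\le C(1+|m|)/h$ and $\eta=|\xi-\xi_m|$. We have $\Lambda(\xi)\le W(1+\eta)$. Together with the rapid decay of $\hat f_m$, this gives the second bound in (6).

For (8), we claim that
$$\Lambda(\xi)^{-s}\big|\Lambda(\xi)^{2s}-|\xi_m|^{2s}\big|\le CW^{s-1}\big(b+(1+\eta)^{2s}\big).$$
If $\Lambda(\xi)\ge|\xi_m|/2$, use $|\Lambda(\xi)-|\xi_m||\le b+\eta$ to bound the left side by $C(b+\eta)(W+\eta)^{s-1}$. The claim follows by treating $\eta\le W$ and $\eta>W$ separately. Otherwise $\eta\ge|\xi_m|/2$, and the left side is at most $(2\eta)^{2s}$.

Multiply the claim by $|\hat f_m||\hat\zeta(\xi-\xi_m)|$, take $L^2$ norms using $\|\zeta\|_{L^2}\le l^{d/2}$, and sum over $m$. Cauchy–Schwarz gives (8). $\square$

### A.2 Proof of Lemma 1

We use the reduction to vertices of Frongillo and Waggoner (2021). Let $\mathcal V$ be the finite set of vertices of the Bayes cells. By calibration, there is $c>0$ such that $L_p(u)-\min L_p\ge2c$ whenever $p\in\mathcal V$ and $r_p(\psi(u))>0$.

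Choose $\delta$ such that $|L(u',y)-L(u,y)|\le c$ for $|u|\le M$ and $|u'-u|\le\delta$. Since $r_p\le1$, the desired inequality holds for $p\in\mathcal V$. On $\Delta_z$, its two sides are $L_p(u')-L_p(u_z)$ and $c(\ell_p(\psi(u))-\ell_p(z))$. Both are affine in $p$, so the inequality extends from the vertices to the cell. $\square$

### A.3 Proof of Proposition 1

Choose $g^\circ\in C_c^\infty$ equal to $u_z$ on each $\mathcal X_z$. It minimizes $L_{p(x)}$ almost everywhere. Put $M^2=\|g^\circ\|^2+2$.

Define $\nu_z(dx)=r_{p(x)}(z)\rho_X(dx)$, so that $\mathcal E(g)=\sum_z\nu_z\{\psi\circ g=z\}$. Suppose that $\|g\|\le M$ and $\mathcal E(g)>0$. Then $\psi(g(x))=z$ for some $z$ and some $x\in\operatorname{supp}\nu_z$. Lemma 1 and equicontinuity give $c,r>0$, independent of $g$ and $x$, such that
$$\rho[L(g)-L(g^\circ)]\ge c\,\nu_z(\mathrm{Ball}(x,r)).$$
Cover each compact set $\operatorname{supp}\nu_z$ by finitely many balls of radius $r/2$ centered in it. Each has positive mass, and $\mathrm{Ball}(x,r)$ contains one of them. Hence there is $c_1>0$ such that
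$$\|g\|\le M,\quad\rho[L(g)-L(g^\circ)]<c_1\quad\Longrightarrow\quad\mathcal E(g)=0.\tag{9}$$

Fix $\lambda<c_1/M^2$. The ball of radius $\max(M,\sqrt{L_0/\lambda})$ in $H^s$ contains $g^\circ$ and $g_\lambda$. It is totally bounded for the supremum norm on $\operatorname{supp}\rho_X$. A finite net and Hoeffding's inequality show that $|(\rho_n-\rho)[L(g)]|\le\lambda$ on this ball, with probability at least $1-Ce^{-cn}$. On that event,
$$\rho[L(g_\lambda)-L(g^\circ)]+\lambda\|g_\lambda\|^2\le\lambda\|g^\circ\|^2+2\lambda=\lambda M^2.$$
Both terms on the left are nonnegative, so (9) applies.

On $\mathcal P_B$, the supports and $\|g^\circ\|$ are bounded uniformly, and $\nu_z(\mathrm{Ball}(x,r))$ is bounded below uniformly for $x\in\operatorname{supp}\nu_z$. All constants are therefore uniform. $\square$

### A.4 Proof of Lemma 2

**Two laws with different minimizers.** Let $\Delta_z^\circ$ be the set of laws of full support for which $z$ is the only optimal prediction. It is convex, relatively open in $\Delta$, and dense in $\Delta_z$. For $p\in\Delta_z^\circ$, the function $L_p$ is coercive.

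Suppose that any two laws in $\Delta_z^\circ$ share a minimizer. Then $q\mapsto\min L_q$ is affine along segments of $\Delta_z^\circ$. Let $u$ minimize $L_p$ for one $p\in\Delta_z^\circ$. The nonnegative affine function $q\mapsto L_q(u)-\min L_q$ vanishes at an interior point, hence on all of $\Delta_z^\circ$. By density, $u$ minimizes $L_q$ for all $q\in\Delta_z$.

Since $L$ is not hinge-like, there are thus $z_*$ and $p_\pm\in\Delta_{z_*}^\circ$ whose compact sets of minimizers are disjoint. Let $4c_0$ be their distance. Choose $M_0$ such that $L_{p_\pm}(u)\le2L_0$ implies $|u|\le M_0$, and put $M=M_0+1$.

**A dipole.** Let $\Gamma(\theta)=\sum_{m\ne0}|2\pi m|^{-2s}e^{2\pi im\theta}$. Since $s>1$, this function is $C^1$. It is even and nonconstant. Thus $\Gamma'(0)=0$, and $|\Gamma'|$ is bounded below on some closed interval $I\subset(0,1/2)$. Let $\beta=|I|$.

For small $\varepsilon>0$, put
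$$\gamma=\Gamma(0)-\Gamma(2\varepsilon)>0,\qquad\chi(\theta)=\frac{\Gamma(\theta-\varepsilon)-\Gamma(\theta+\varepsilon)}{\gamma}.$$
Then $\chi$ is odd, $\chi(\pm\varepsilon)=\pm1$, and $A\chi=(\delta_\varepsilon-\delta_{-\varepsilon})/\gamma$. Since $\gamma=o(\varepsilon)$, we have $\min_I|\chi|\to\infty$ as $\varepsilon\to0$.

By (2) and compactness of the sphere, there is $c_1>0$ with $\max_\pm\operatorname{dist}(\pm u,D_{z_*})\ge c_1|u|$ for all $u$. Given $T$, fix $\varepsilon$ such that
$$c_0c_1\min_I|\chi|\ge T+M_0+1.$$

**The two-point problem.** Let $(u_+,u_-)$ minimize
$$\tfrac12L_{p_+}(u_+)+\tfrac12L_{p_-}(u_-)+\frac{\kappa}{2\gamma}|u_+-u_-|^2.$$
Put $\bar u=(u_++u_-)/2$ and $\tilde u=(u_+-u_-)/2$. Comparison with $(0,0)$ gives $|u_\pm|\le M_0$.

Comparison with a pair of minimizers gives $L_{p_\pm}(u_\pm)-\min L_{p_\pm}\le4\kappa M_0^2/\gamma$. So there is $\kappa_0\in(0,1]$ such that, for $\kappa\le\kappa_0$, each $u_\pm$ is within $c_0$ of the corresponding set of minimizers. Then $|\tilde u|\ge c_0$. Since $\chi$ has opposite constant signs on $I$ and $-I$,
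$$\operatorname{dist}(\bar u+\chi\tilde u,D_{z_*})\ge T+1\quad\text{on $I$ or on $-I$}.\tag{10}$$
Optimality also provides subgradients $\sigma_{\pm,y}\in\partial L(u_\pm,y)$, bounded uniformly in $\kappa$, with
$$\sum_yp_{\pm,y}\sigma_{\pm,y}=\mp4\kappa\tilde u/\gamma.\tag{11}$$

**Smoothing.** Let $P$ be a Poisson kernel on $\mathbb T$. Define
$$\mu_\pm(\theta,y)=\tfrac12P(\theta\mp\varepsilon)p_{\pm,y},\qquad\mu=\mu_++\mu_-,\qquad f=\bar u+(\chi*P)\tilde u,$$
$$\sigma=\sum_\pm\frac{\mu_\pm}{\mu}\sigma_{\pm,y},\qquad e=\sum_\pm\frac{\mu_\pm}{\mu}\big[L(f,y)-L(u_\pm,y)-\sigma_{\pm,y}\cdot(f-u_\pm)\big]\ge0.$$
Averaging the subgradient inequalities at $u_\pm$ gives item 1. Equation (11) and the formula for $A\chi$ give $\sum_y\mu\sigma=-2\kappa Af$.

As $P$ concentrates at zero, $\chi*P\to\chi$ uniformly. Since $f-u_\pm=(\chi*P\mp1)\tilde u$, we obtain $\sum_\pm\int|f-u_\pm|\,d\mu_\pm\to0$, uniformly in $\kappa$. As $L$ is locally Lipschitz, $\int e\,d\mu\to0$ uniformly too.

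Fix $P$ so concentrated that $\int e\,d\mu\le4^{-s}\kappa_0$, $\int|f|\,d\mu\le M$, and $M_0\|\chi*P-\chi\|_\infty\le1$. Item 2 follows, and (10) gives item 3. The regularity bounds are uniform in $\kappa$ because $P$ and $\chi$ are fixed, while $u_\pm$ and $\sigma_{\pm,y}$ are bounded. $\square$

### A.5 Proof of Proposition 2

We compare the estimator with the periodic pattern by means of oscillating test functions, a method from homogenization (Murat and Tartar, 1997). Parameters are fixed in this order: $T$, whose value is given in Step 4; then $\mu,\kappa_0$ from Lemma 2; then $j_0$; then the radius $\delta$ of Step 5; and finally $B_0,n_0$. None depends on $(v_j)$. Set $\lambda_0=\kappa_04^{-sj_0}/2$.

**The distribution.** Let $\Omega=[0,1]^d$. Choose disjoint dyadic cubes $\Omega_j\subset\Omega$, $j\ge j_0$, with $2^{-d}v_j<|\Omega_j|\le v_j$. They can be placed in decreasing order of size, since their total volume is at most one.

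On $\Omega\times\mathcal Y$, give $\rho$ the density $\frac12\mu(2^jx_1,y)$ for $x\in\Omega_j$, and $\frac12p_{+,y}$ elsewhere. For large $j_0$, each $\Omega_j$ contains a whole number of periods, so this part has mass $1/2$. The other half is placed outside $\Omega$ in Step 5. Steps 1–4 do not depend on it.

**The sample event.** Let $t$ be the largest power of two with $t^d\le(\log n)^8/n$, and put $\epsilon_n=(\log n)^{-3}$. By Chernoff's inequality, with probability at least $1-Cne^{-c\log^2n}$,
$$|(\rho_n-\rho)(Q\times\{y\})|\le\epsilon_n\,\rho(Q\times\{y\})\tag{12}$$
for all labels $y$ and all dyadic cubes $Q\subset\Omega$ of side $t$. It then holds for all larger dyadic cubes. Steps 1–4 are deterministic on this event.

Fix $(\lambda,b)$ as in (a), and write $g=g_{\lambda,b}$, $j=j(\lambda)$ and $h=2^{-j}$. Then
$$2\lambda=\kappa h^{2s}\ \text{ with }\kappa\in[4^{-s}\kappa_0,\kappa_0],\qquad bh\le2^{1-j_0},\qquad h\ge(\log n)^{15}n^{-1/d}.$$
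In particular, $j\le\log_2n$ and $t/h\le(\log n)^{-7}$. Take $f,\sigma,e$ from Lemma 2 for this $\kappa$. Put $\zeta=\zeta_{\Omega_j}$ and $V=|\Omega_j|\ge2^{-d}j^{-2}$.

Call a quantity *negligible* if its absolute value is at most $C(j^C2^{-j/2}+\epsilon_n)$, where $C$ may depend on $\mu$ but not on $j_0$. For $j_0$ and $n_0$ large enough, a negligible quantity is smaller than any prescribed positive multiple of $V$.

**Step 1: global bounds.** By (4), $\|g\|_b\le Ch^{-s}$. Every dyadic cube $Q\subset\Omega$ of side $h$ has $\rho_n(Q\times\{y\})\ge ch^d$. Among the samples in $Q$ with label $y$, let $x_{Q,y}$ have the smallest loss. Then
$$h^d\sum_{Q,y}L(g(x_{Q,y}),y)\le C\rho_n[L(g)]\le C.$$
Lemma 5(b), with $f_{Q,y}=0$, gives $\|g\|_{L^1(\Omega)}\le C$.

Now apply Lemma 5(a) to the cubes of side $t$, with $R=\lceil\log^3n\rceil$. It gives
$$\sum_Qt^d\operatorname{osc}_Qg\le C\epsilon_n,\qquad\text{and hence}\qquad\sum_Qt^d\sup_Q|g|\le C.$$
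Let $F=F_0+F_1\cdot g$, where $F_0(x,y)$ and $F_1(x,y)$ are supported in $\Omega$, bounded by $C$, and $C/h$-Lipschitz in $x$. By (12), each $Q\times\{y\}$ contributes at most $Ct^d(\operatorname{osc}_QF+\epsilon_n\sup_Q|F|)$ to $|(\rho_n-\rho)[F]|$. Moreover,
$$\operatorname{osc}_QF\le C\operatorname{osc}_Qg+C(t/h)\big(1+\sup_Q|g|\big).$$
Summing over $Q$ and $y$,
$$|(\rho_n-\rho)[F]|\le C\epsilon_n.\tag{13}$$

**Step 2: the loss on $\Omega_j$.** Let $u$ be either $\zeta g$ or $\zeta(g-f_h)$. Step 1 and (6) give $\|u\|_{L^1}\le C$ and $\|u\|_b\le Cj^Ch^{-s}$. By (7),
$$2\lambda\big(\langle g,\zeta u\rangle_b-\langle\zeta g,u\rangle_b\big)\quad\text{is negligible.}\tag{14}$$
Apply Lemma 4 with $w=\zeta^2$ and the zero comparison function. Using (14), $\|\zeta g\|_b^2\ge0$ and $\rho_n(\Omega_j\times\mathcal Y)\le V$, we get the first of the bounds
$$\rho_n[\zeta^2L(g)]\le(L_0+1)V,\qquad\rho_n[\zeta^2|f_h|]\le(M+1)V.\tag{15}$$
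The second follows from (13) and item 2 of Lemma 2.

**Step 3: comparison with the pattern.** Let $u=\zeta(g-f_h)$. Lemma 4 gives
$$\rho_n[\zeta^2(L(g)-L(f_h))]+2\lambda\langle g,\zeta u\rangle_b\le0.\tag{16}$$
By item 1 of Lemma 2, the first term is at least $\rho_n[\zeta\sigma_h\cdot u-\zeta^2e_h]$. By (13), replacing $\rho_n$ with $\rho$ causes a negligible error. By item 2,
$$\rho[\zeta\sigma_h\cdot u-\zeta^2e_h]\ge-\kappa\int\zeta\,(Af)_h\cdot u-\frac{\kappa V}{2}.$$

By (14), the second term of (16) equals $2\lambda\|u\|_b^2+2\lambda\langle\zeta f_h,u\rangle_b$ up to a negligible error. Put $E=h^s\|u\|_b$. By (8), again up to a negligible error, this is at least
$$\kappa E^2+\kappa\int\zeta\,(Af)_h\cdot u-C\kappa\,bh\,V^{1/2}E.$$
The two integrals cancel. For large $j_0$ and $n_0$, we are left with $E^2\le\frac34V+\frac14V^{1/2}E$. Therefore
$$h^s\|u\|_b\le V^{1/2}.\tag{17}$$

**Step 4: misclassification.** Let $\Omega'$ be the cube concentric with $\Omega_j$ and of half its side, on which $\zeta=1$. For large $j_0$, it is a union of at least $R_0^d$ dyadic cubes $Q$ of side $h$. Each spans one period, so
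$$\rho_n(Q\times\{y\})\ge h^d(p_{+,y}+p_{-,y})/8.$$
Among the samples in $Q$ with label $y$, let $x_{Q,y}$ minimize $L(g(x),y)+|f_h(x)|$. Apply Lemma 5(b) to $u$ on $\Omega'$, with $f_{Q,y}=f_h(x_{Q,y})$. By (15) and (17),
$$\|g-f_h\|_{L^1(\Omega')}\le C_*|\Omega'|.$$
The constant $C_*$ depends only on $L,s,d,p_\pm$ and $M$. **It does not depend on $T$ or $\mu$.** We may therefore fix $T=2C_*/\beta$ at the outset.

By Markov's inequality, $|g-f_h|\ge T$ on at most a fraction $\beta/2$ of $\Omega'$. By item 3 of Lemma 2, $\operatorname{dist}(f_h,D_{z_*})\ge T$ on at least a fraction $\beta$. Hence $\psi(g)\ne z_*$ on at least a fraction $\beta/2$. On $\Omega$, the density and the regret of every $z\ne z_*$ are bounded below. This gives $\mathcal E(g)\ge cv_j$ and proves (a).

**Step 5: large $\lambda$.** Choose $p^z\in\Delta_z^\circ$ for every $z$. If $z\ne\psi(0)$, calibration shows that $0$ does not minimize $L_{p^z}$. So there are positive weights $\alpha_z$ summing to one, a score $u_*$ and $c_2>0$ such that $\bar p=\sum_z\alpha_zp^z$ satisfies $L_{\bar p}(u_*)-L_{\bar p}(0)=-4c_2$.

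Take a ball $U$ of radius $\delta$ and center $x_*$, at distance $1/\delta$ from $\Omega$. Inside $U$, place disjoint closed cubes $Q_z$. Give $Q_z$ uniform mass $\alpha_z/2$ and label law $p^z$. This completes $\rho$, which belongs to $\mathcal P_{B_0}$ for a suitable $B_0$. By Hoeffding's inequality, except with exponentially small probability,
$$\rho_n[\mathbf 1_U(L(u_*)-L(0))]\le-c_2.\tag{18}$$

Let $\lambda\ge\lambda_0$ and $g=g_\lambda$. Write the kernel as $K(x-x')$. The function $K$ is continuous, positive at zero, and vanishes at infinity. Optimality in (1) gives
$$G:=2\lambda g=-\frac1n\sum_i\sigma_iK(\cdot-X_i),\qquad\sigma_i\in\partial L(g(X_i),Y_i).\tag{19}$$
By (4), $\|g\|_\infty\le C\lambda_0^{-1/2}$. Thus the $\sigma_i$ and $\|G\|$ are bounded independently of $\lambda$, $\delta$ and the sample. Below, $o(1)$ refers to $\delta\to0$, uniformly in $\lambda$ and the sample.

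Suppose that every $Q_z$ contains a point where $\psi(g)=z$. At that point $G\in D_z$. By equicontinuity, $\operatorname{dist}(G(x_*),D_z)=o(1)$ for all $z$. By (2), $\max_z\operatorname{dist}(u,D_z)\ge c|u|$ for all $u$. Hence $G=o(1)$ on $U$, and also $g=G/(2\lambda)=o(1)$ on $U$.

Evaluating (19) at $x_*$ now gives $\frac1n\sum_{X_i\in U}\sigma_i=o(1)$. Sum the inequalities
$$L(u_*,Y_i)\ge L(g(X_i),Y_i)+\sigma_i\cdot(u_*-g(X_i))$$
over $X_i\in U$. We obtain $\rho_n[\mathbf 1_U(L(u_*)-L(0))]\ge-o(1)$, which contradicts (18) for small $\delta$.

Some $Q_z$ is therefore entirely misclassified, and (b) follows. For large $n_0$, the events (12) and (18) hold together with probability at least $1-1/n$. $\square$

### A.6 Proof of Proposition 3

We choose a large constant $M$, then a large power of two $R$ and a small $\tau\le1$. They depend only on $L,\psi,\ell,s,d,B$.

**The sample event.** Consider the dyadic cubes $S$ that lie in a piece and have side at least $n^{-1/(2s)}/(2R)$. There are $O(n)$ of them, and $\rho[\zeta_S\mathbf 1_{Y=y}]\ge c|S|\ge c'n^{-d/(2s)}$ for each label $y$. Since $d<2s$, Bernstein's inequality shows that all the corresponding empirical means have relative error below any fixed constant, with probability at least $1-1/n$ for large $n$.

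Put $\hat p^S_y=\rho_n[\zeta_S\mathbf 1_{Y=y}]/\rho_n[\zeta_S]$, and let $z$ be the prediction of the piece containing $S$. The constraints on $p(x)$ in a piece are convex. So, on this event,
$$\rho_n[\zeta_S]\ge c|S|,\qquad\hat p^S\in\Sigma_z:=\Big\{p:\ \min_yp_y\ge\tfrac1{2B},\ \min_{z'\ne z}r_p(z')\ge\tfrac1{2B}\Big\}.\tag{20}$$

**Sorting the cubes.** Fix $\lambda\in[1/n,1]$ and put $g=g_\lambda$. Let $h$ be the power of two with $h^{2s}\le\lambda<(2h)^{2s}$, and consider the dyadic cubes $Q$ of side $h$.

Those that meet a piece without lying in it have total volume $O(h)$, by convexity of the pieces. By (5), those with $\omega_Q(g)>\tau$ have total volume at most $C\lambda\|g\|^2$. Call a remaining cube *bad* if it lies in a piece and contains a misclassified point. Let $N$ be the number of bad cubes. To prove (3), it suffices to show
$$Nh^d\le C\lambda\|g\|^2.\tag{21}$$

**Each bad cube offers a descent direction.** Let $Q$ be bad, let $\pi$ be its closest polynomial, and put $m_Q=\sup_Q|\pi|$. On each dyadic subcube $S$ of side $h/R$,
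$$\operatorname{osc}_Sg\le C(m_Q/R+\tau),\tag{22}$$
where $C$ does not depend on $M,R,\tau$. Write $\bar L_S=\rho_n[\zeta_SL(g)]/\rho_n[\zeta_S]$. We find such an $S$, and a score $u_Q$ with $|u_Q|\le C$, for which
$$\bar L_S-L_{\hat p^S}(u_Q)\ge c(1+m_Q).\tag{23}$$

*Case $m_Q>M$.* Choose $S$ whose closure contains a point $x$ with $|\pi(x)|=m_Q$. For each $y$, let $x_y$ have the smallest loss among the samples in $S$ with label $y$. By (20), $\sum_yL(g(x_y),y)\le2B\bar L_S$. Lemma 3 and (22) give
$$m_Q\le C(1+B\bar L_S+m_Q/R).$$
For all $R\ge2C$, this yields $\bar L_S\ge cm_Q-C'$, with $c,C'$ independent of $M,R,\tau$. Taking $M$ large gives (23) with $u_Q=0$.

*Case $m_Q\le M$.* Here $|g|\le M+C$ on $Q$. Choose $S$ containing a misclassified point $x$. The set of pairs $(p,u)$ with $p\in\Sigma_z$, $|u|\le M+C$ and $u\in\overline{\{\psi\ne z\}}$ is compact. The minimizers of $L_p$ are bounded uniformly over $\Sigma_z$, so $L_p(u)-\min L_p$ is continuous on this set. By calibration it is positive, hence at least some $2c_3>0$.

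By (22), for large $R$ and small $\tau$, we have $|L(g(x'),y)-L(g(x),y)|\le c_3$ for all $x'\in S$ and all $y$. Thus $\bar L_S\ge\min L_{\hat p^S}+c_3$. This gives (23) with $u_Q$ a minimizer of $L_{\hat p^S}$.

**Summing the directions.** Put $\phi_Q=\zeta_S(u_Q-g)/(1+m_Q)$. Lemma 4, (20) and (23) give $ch^d\le2\lambda\langle g,\phi_Q\rangle$ for every bad cube.

The rescaled functions $\phi_Q(h\,\cdot)$ have bounded $H^s$ norms, because the rescaled $g$ has norm at most $Cm_Q+\tau$ on its unit cube. They are supported in distinct unit cubes, at a fixed distance from the boundaries. For any such family $(\phi_i)$,
$$\Big\|\sum_i\phi_i\Big\|^2\le C\sum_i\|\phi_i\|^2.$$
Indeed, let $\chi_i$ be disjointly supported translates of one smooth cutoff, equal to one on the supports. The map $(\phi_i)\mapsto\sum_i\chi_i\phi_i$ is bounded from $\ell^2(H^m)$ to $H^m$ for every integer $m\ge0$, and hence for $m=s$ by interpolation.

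Scaling back gives $\|\sum_Q\phi_Q\|^2\le CNh^{d-2s}$. Therefore
$$cNh^d\le2\lambda\|g\|\,\big(CNh^{d-2s}\big)^{1/2}.$$
Since $\lambda\asymp h^{2s}$, this proves (21), and hence (3).

**Choosing $\lambda$.** We use a discrete form of the monotonicity trick of Struwe (1988). Let $J(\lambda)\in[0,L_0]$ be the minimum value in (1). Using $g_\lambda$ as a competitor at $\lambda/2$ gives
$$\lambda\|g_\lambda\|^2\le2\big(J(\lambda)-J(\lambda/2)\big).$$
The sum over powers of two telescopes and is at most $2L_0$. There are at least $\frac12\log_2n-1$ candidates, so $\hat\lambda\|g_{\hat\lambda}\|^2\le C/\log n$. Insert this into (3), and use $\hat\lambda\le n^{-1/2}$ and $\mathcal E\le1$. $\square$

### A.7 Proofs of Theorem 1 and Corollary 1

For large $n$ we have $\lambda_n\le1/n$. The upper bounds in Theorem 1 thus follow from Propositions 1 and 3.

For the lower bound, take $v_j=\max\{j^{-2},(2\log_2n)^{-1}\}$ for $j\le\log_2n$, and $v_j=j^{-2}$ otherwise. Since $j_0\ge4$, the sum is at most one. Proposition 2 gives a distribution in $\mathcal P_{B_0}$ on which, with probability at least $1-1/n$, $\mathcal E(g_\lambda)\ge c/\log n$ for all $\lambda\ge\lambda_n$ simultaneously. This proves Theorem 1 for $B\ge B_0$.

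In Corollary 1, item 1 implies item 2 by Proposition 1, and item 2 clearly implies item 3. Suppose that $L$ is not hinge-like, and apply Proposition 2 with $v_j=1/(j\log^2j)$. Every fixed $\lambda>0$ eventually exceeds $\lambda_n$, so $\liminf_n\mathbb E\,\mathcal E(g_\lambda)>0$ and item 3 fails. The final bound follows from $j(\lambda)\le\log_2n$. $\square$

### A.8 Proof of Proposition 4

Suppose that $L$ is differentiable and hinge-like. Then $\sum_yp_y\nabla L(u_z,y)=0$ on a relatively open subset of $\Delta$, so all these gradients vanish. Thus $u_z$ minimizes $L_p$ for every $p$, including laws for which $\psi(u_z)$ is not optimal. This contradicts calibration.

For a margin loss and $q=\mathbb P(Y=1)\ge1/2$, write
$$L_q(u)=(2q-1)\varphi(u)+(1-q)\big(\varphi(u)+\varphi(-u)\big).$$
A score $a$ minimizes all these functions exactly when it minimizes both $\varphi$ and the even convex function $\varphi(u)+\varphi(-u)$. The first condition forces $a>0$, since $\varphi'(0)<0$. The second says that $\varphi(a)+\varphi(-a)=2\varphi(0)$, which holds exactly when $\varphi$ is affine on $[-a,a]$. The other Bayes cell is symmetric. $\square$
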